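# Efficiency of Block Pseudo-Likelihood Estimation in General State-Space Models: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static parameter of a state-space model can be estimated by cutting the data into blocks of length $L$ and treating the blocks as independent. Andrieu, Doucet and Tadić [2012] bound the resulting loss of efficiency, relative to maximum likelihood, by a multiple of $\log(L)^2/L$. We give a short, self-contained proof of their theorem under the same assumptions, which also improves the rate to $1/L$. It needs no stability theory for the derivatives of the filter. The information in a block is controlled by a finite difference, and the correlation between blocks by expanding one score forwards in time and the others backwards. An example shows that the rate $1/L$ cannot be improved.

## 1. INTRODUCTION

The subject of this paper is the accuracy lost when the likelihood of a state-space model is replaced by a product of block likelihoods. For a parameter $\theta\in\Theta\subset\mathbb R^d$, the hidden process $\{X_n;n\ge1\}$ is a stationary Markov chain on $\mathsf X$ with invariant density $\pi_\theta$. The observations $\{Y_n;n\ge1\}$ take values in $\mathsf Y$ and are independent given the chain, with

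$$X_1\sim\pi_\theta,\qquad X_{n+1}\,|\,X_{1:n}\sim f_\theta(\cdot|X_n),\qquad Y_n\,|\,\{X_k\}\sim g_\theta(\cdot|X_n).$$

The following model will serve to test the result.

**Example 1.** *Binary model.* Let $A_1,Y_1,B_1,A_2,Y_2,B_2,\dots$ be random signs. The first is uniform, and each later one is its predecessor times an independent sign. These multipliers have means $\frac12,\frac12,\theta,\frac12,\frac12,\theta,\dots$, where $\theta\in[-\frac12,\frac12]$. With $X_n=(A_n,B_n)$ this is a state-space model, and

$$f_\theta(\alpha',\beta'|\alpha,\beta)=\frac{(1+\theta\beta\alpha')(1+\alpha'\beta'/4)}{4},\qquad g_\theta(y|\alpha,\beta)=\frac{(1+\alpha y/2)(1+\beta y/2)}{2+\alpha\beta/2}.$$

Block, or split-data, likelihoods were introduced by Rydén [1994] for finite state spaces. They were developed into on-line algorithms for general models in Andrieu and Doucet [2003] and Andrieu et al. [2005]. Let $\Sigma$ and $\Sigma_L$ be the asymptotic covariances of the maximum likelihood (ML) estimator and of the estimator based on blocks of length $L$. Theorem 1 of Andrieu et al. [2012] states that, for some $C$ and $L_0$,

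$$|\Sigma-\Sigma_L|\le C\,\Big|\big[\nabla^2l(\theta^*)\big]^{-2}\Big|\,\frac{\log(L)^2}{L\,\log(\rho)^2}\qquad\text{for all }L\ge L_0. \tag{1}$$

Here $\theta^*$ is the true parameter, $l$ is the average log-likelihood and $\rho\in(0,1)$ bounds the forgetting rate of the filter. This is the theorem proved here. Their second theorem, on the bias caused by approximating $\pi_\theta$, is a separate result which we do not treat.

The proof of (1) is deferred in that article to a companion paper, which we have not been able to consult, and we know of no other. Existing analyses of the score and the information of such models show that *derivatives* of the predictive log-likelihood forget the past. They do so either through the derivatives of the filter [Le Gland and Mevel, 2000, Tadić and Doucet, 2018], or through the identities of Fisher and Louis and two-sided forgetting of the smoother [Douc et al., 2004]. We show that this step can be omitted. Forgetting is needed only for the predictive likelihood itself, and crude polynomial bounds suffice for its derivatives.

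Section 2 defines the two covariances and states the result. Section 3 contains the proof and discusses the origin of its ingredients. In Section 4 we compute the loss of efficiency exactly for Example 1.

## 2. EFFICIENCY OF PSEUDO-ML ESTIMATION

### 2.1 Likelihood, pseudo-likelihood and asymptotic covariances

We write $\mathbb E$ for expectation under $\theta^*$, and $|\cdot|$ for the Euclidean norm and the associated matrix norm. The average log-likelihood is the almost sure limit

$$l(\theta)=\lim_{n\to\infty}n^{-1}\log p_\theta(Y_{1:n}),$$

and we set $H=-\nabla^2l(\theta^*)$. The pseudo-ML estimator maximises $\sum_k\log p_\theta(\mathsf Y_k)$, where $\mathsf Y_k=Y_{kL+1:(k+1)L}$. In terms of the block scores $D_k=\nabla\log p_{\theta^*}(\mathsf Y_k)$, let

$$H_L=\frac1L\,\mathbb E\big[D_0D_0^{\mathsf T}\big],\qquad G_L=H_L+\frac1L\sum_{k\ge1}\mathbb E\big[D_0D_k^{\mathsf T}+D_kD_0^{\mathsf T}\big].$$

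The two asymptotic covariances, normalised by the number of observations, are

$$\Sigma=H^{-1},\qquad \Sigma_L=H_L^{-1}G_LH_L^{-1}; \tag{2}$$

see Douc et al. [2004] and Andrieu et al. [2012, Subsection 3.2]. As in the latter paper, the theorem is a comparison of these matrices, and the central limit theorems in which they arise are not part of its claim. The matrix $\Sigma^{-1}$ is often written as $\lim_L H_L$. Lemma 2 below proves that this limit is $H$.

### 2.2 Assumptions and result

The assumptions are those of Andrieu et al. [2012].

**(A1)** The set $\Theta$ is compact, and $l$ has a unique strong global maximum at the interior point $\theta^*$. On the interior of $\Theta$ the function $l$ is of class $C^2$, and $H$ is positive definite.

**(A2)** The chain starts from $\pi_\theta$. There are positive, finite constants such that, for all $\theta,x,x',y$,

$$\underline f_0\le f_\theta(x'|x)\le\bar f_0,\qquad \underline g_0\le g_\theta(y|x)\le\bar g_0 .$$

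The functions $\log f_\theta$ and $\log g_\theta$ are $C^2$ in $\theta$, with uniformly bounded gradients and Hessians. The Hessians are continuous in $\theta$, uniformly in $x,x',y$.

Fix $\delta\in(0,1]$ such that the closed ball $\Theta_\delta$ of radius $\delta$ about $\theta^*$ lies in the interior of $\Theta$.

**Theorem 1.** *Under (A1)-(A2) there is a constant $C_0$, depending only on $\delta$ and the bounds in (A2), such that for every $L\ge C_0|H^{-1}|$ the matrix $H_L$ is invertible and*

$$|\Sigma-\Sigma_L|\le \frac{C_0\,|H^{-2}|}{L}. \tag{3}$$

This contains (1), for every $\rho\in(0,1)$ and even for every $C>0$. Indeed, it suffices to take $L_0\ge\max(2,C_0|H^{-1}|)$ so large that $C\log(L_0)^2\ge C_0\log(\rho)^2$.

## 3. PROOF OF THE THEOREM

From now on $C$ denotes a constant which depends only on $\delta$ and the bounds in (A2), and which may change from line to line. Increasing $\bar f_0$ if necessary, we have

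$$r:=1-\underline f_0/\bar f_0\in(0,1).$$

By (A2) the spaces $\mathsf X$ and $\mathsf Y$ have finite measure, and that of $\mathsf X$ lies between $1/\bar f_0$ and $1/\underline f_0$.

### 3.1 Three standard facts

**Lemma 1.** *Let $\theta\in\Theta_\delta$ and $n\ge1$.*

*(a) The function $\log p_\theta(y_{1:n})$ is $C^2$ in $\theta$. Its gradient is bounded by $Cn$ and its Hessian by $Cn^2$.*

*(b) The function $\lambda_n(\theta)=\mathbb E[\log p_\theta(Y_n|Y_{1:n-1})]$ satisfies $|\lambda_n(\theta)-l(\theta)|\le Cr^n$.*

*(c) Let $i<j\le b$. If $U$ is a bounded real function of $Y_{1:i}$, and $V$ is a bounded real function of $Y_{j:b}$ with mean zero, then*

$$|\mathbb E[UV]|\le Cr^{j-i}\,\mathbb E|U|\;\mathbb E|V| .$$

*Proof.* (a) We first check that $\pi_\theta$ is smooth. Its invariance can be written

$$\pi_\theta=\underline f_0+R_\theta\pi_\theta,\qquad R_\theta\varphi(x')=\int\big(f_\theta(x'|x)-\underline f_0\big)\varphi(x)\,dx .$$

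The kernel of $R_\theta$ is nonnegative and its integral over $x'$ is at most $r$. Thus $R_\theta$ has norm at most $r$ on $L^1$, and $\pi_\theta=(\mathrm{Id}-R_\theta)^{-1}\underline f_0$. By (A2), the map $\theta\mapsto R_\theta$ is $C^2$ with bounded derivatives, with values in the operators from $L^1$ to the bounded functions (a subspace of $L^1$). Since inversion is smooth, $\theta\mapsto\pi_\theta$ is $C^2$ in $L^1$, with derivatives bounded by $C$. The invariance equation then gives the same in the supremum norm.

As $\pi_\theta\ge\underline f_0$, it follows that $\log p_\theta(x_{1:n},y_{1:n})$ is a sum of $2n$ terms whose first two derivatives are bounded by $C$. The joint density therefore satisfies $|\nabla p_\theta|\le Cn\,p_\theta$ and $|\nabla^2p_\theta|\le Cn^2p_\theta$. Integrating over $x_{1:n}$, by dominated convergence, gives the same inequalities for $p_\theta(y_{1:n})$, and (a) follows.

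(b) Consider a Markov kernel of the form $Q(x,dx')\propto f_\theta(x'|x)w(x')dx'$, with $w$ positive and bounded. It dominates $1-r$ times the probability measure proportional to $w(x')dx'$. Hence, with $\operatorname{osc}=\sup-\inf$,

$$\operatorname{osc}(Q\varphi)\le r\operatorname{osc}(\varphi). \tag{4}$$

Given $Y_{2:n}=y_{2:n}$, the states $X_{1:n+1}$ form a Markov chain whose $n$ kernels have this form: the step to time $k$ has $w(x')=p_\theta(y_{k:n}|X_k=x')$, and $w=1$ for $k=n+1$. Applying (4) $n$ times, starting from $g_\theta(y_{n+1}|\cdot)$, shows that

$$x\mapsto p_\theta(y_{n+1}|X_1=x,\,y_{2:n})$$

has oscillation at most $\bar g_0r^n$. This function is at least $\underline g_0$, and both $p_\theta(y_{n+1}|y_{1:n})$ and $p_\theta(y_{n+1}|y_{2:n})$ are averages of it. Their logarithms thus differ by at most $Cr^n$, and stationarity gives $|\lambda_{n+1}-\lambda_n|\le Cr^n$. So $\lambda_n$ is within $Cr^n$ of its limit. That limit is also the limit of the Cesàro means $n^{-1}\mathbb E[\log p_\theta(Y_{1:n})]$, which is $l(\theta)$ by bounded convergence.

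(c) Since $f_{\theta^*}(x'|x)\le\pi_{\theta^*}(x')/(1-r)$, we have $|\mathbb E[V|X_{j-1}=x]|\le\mathbb E|V|/(1-r)$. By (4) with $w=1$, the function $x\mapsto\mathbb E[V|X_i=x]$ has oscillation at most $Cr^{j-i}\,\mathbb E|V|$. It has mean zero, so it is bounded by its oscillation. Finally $\mathbb E[UV]=\mathbb E\big[U\,\mathbb E[V|X_i]\big]$ by the Markov property. ∎

### 3.2 Information within a block

The matrices $H$, $H_L$ and $G_L$ are symmetric, so it is enough to compare their quadratic forms. Fix a unit vector $u\in\mathbb R^d$; no constant will depend on it. Set

$$S_{a:b}=u^{\mathsf T}\nabla\log p_{\theta^*}(Y_{a:b}),\qquad I_n=\mathbb E\big[S_{1:n}^2\big],\qquad J_n=I_n-I_{n-1},$$

where an empty string has density $1$ and score $0$. Thus $J_n$ is the information added by the $n$th observation. We show that it converges quickly by comparing $J_n$ and $J_{n+1}$ with the same finite difference of $l$.

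**Lemma 2.** *For all $n,L\ge1$, $\;J_n\le C$ and $|H_L-H|\le C/L$.*

*Proof.* For $0<t\le\delta$ let $Z_n=\log p_{\theta^*+tu}(Y_{1:n})-\log p_{\theta^*}(Y_{1:n})$. By Lemma 1(a),

$$|Z_n|+|tS_{1:n}|\le Cnt,\qquad |Z_n-tS_{1:n}|\le C(nt)^2 .$$

We deduce that

$$\big|\mathbb E[Z_n]+\tfrac12t^2I_n\big|\le C(nt)^3. \tag{5}$$

If $nt>1$, each of the two terms obeys this bound. If $nt\le1$, Taylor's formula gives $|e^{Z_n}-1-Z_n-\frac12t^2S_{1:n}^2|\le C(nt)^3$, and we take expectations using $\mathbb E[e^{Z_n}]=1$.

Now $\mathbb E[Z_n]-\mathbb E[Z_{n-1}]=\lambda_n(\theta^*+tu)-\lambda_n(\theta^*)$. Use (5) at $n$ and $n-1$, replace $\lambda_n$ by $l$ using Lemma 1(b), and divide by $t^2/2$. This gives

$$|J_n-q(t)|\le C\Big(n^3t+\frac{r^n}{t^2}\Big),\qquad\text{where } q(t)=\frac{2\,[\,l(\theta^*)-l(\theta^*+tu)\,]}{t^2}. \tag{6}$$

Take $t_n=\delta r^{n/3}$. By (6), both $J_n$ and $J_{n+1}$ lie within $Cn^3r^{n/3}$ of $q(t_n)$, and $q(t_n)\to u^{\mathsf T}Hu$ by (A1). Hence

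$$|J_{n+1}-J_n|\le Cn^3r^{n/3}\qquad\text{and}\qquad J_n\to u^{\mathsf T}Hu .$$

Since $J_1\le C$, summing the increments gives $J_n\le C$. Since $L\,u^{\mathsf T}H_Lu=J_1+\dots+J_L$,

$$L\,\big|u^{\mathsf T}(H_L-H)u\big|\le\sum_{n\ge1}\sum_{k\ge n}|J_{k+1}-J_k|\le C\sum_{k\ge1}k^4r^{k/3}\le C. \qquad ∎$$

### 3.3 Correlation between blocks

**Lemma 3.** *For all $L\ge1$, the series defining $G_L$ converges and $|G_L-H_L|\le C/L$.*

*Proof.* Integrating $p_\theta(y_{a:b})$ over $y_b$ gives $p_\theta(y_{a:b-1})$, and integrating it over $y_a$ gives $p_\theta(y_{a+1:b})$. Differentiating these identities under the integral, as Lemma 1(a) allows, we obtain

$$\mathbb E[S_{a:b}|Y_{a:b-1}]=S_{a:b-1},\qquad \mathbb E[S_{a:b}|Y_{a+1:b}]=S_{a+1:b}.$$

Both $S_{a:b}-S_{a:b-1}$ and $S_{a:b}-S_{a+1:b}$ therefore have mean zero. By Pythagoras' theorem and stationarity, both have variance $J_{b-a+1}$, which is at most $C$.

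We read the first block from left to right, and every later block from right to left. That is, with $b(j)=L\lceil j/L\rceil$ the end of the block containing $j$, put

$$U_i=S_{1:i}-S_{1:i-1}\quad(1\le i\le L),\qquad V_j=S_{j:b(j)}-S_{j+1:b(j)}\quad(j>L).$$

The $U_i$ sum to $u^{\mathsf T}D_0$, and the $V_j$ of block $k$ sum to $u^{\mathsf T}D_k$. Moreover $U_i$ involves no observation after time $i$, and $V_j$ none before time $j$. Lemma 1(c) gives $|\mathbb E[U_iV_j]|\le Cr^{j-i}$, so the series converges absolutely and

$$L\,\big|u^{\mathsf T}(G_L-H_L)u\big|\le2\sum_{i\le L<j}\big|\mathbb E[U_iV_j]\big|\le C\sum_{i\le L<j}r^{j-i}\le\frac{Cr}{(1-r)^2}. \qquad ∎$$

*Proof of Theorem 1.* Let $C_1$ be a constant valid in Lemmas 2 and 3. The smallest eigenvalue of $H$ is $1/|H^{-1}|$. So for $L\ge2C_1|H^{-1}|$ the matrix $H_L$ is positive definite, with $|H_L^{-1}|\le2|H^{-1}|$. By (2),

$$\Sigma_L-\Sigma=H_L^{-1}(G_L-H_L)H_L^{-1}+H_L^{-1}(H-H_L)H^{-1}.$$

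The right-hand side has norm at most $6C_1|H^{-1}|^2/L=6C_1|H^{-2}|/L$. Take $C_0=6C_1$. ∎

### 3.4 Discussion

Lemma 1 is classical, and its proof is included only to make the argument self-contained. The contraction (4) is Doeblin's. Its use for the conditioned chain can be found in Douc et al. [2004] and Cappé et al. [2005], and the smoothness of $\pi_\theta$ in Douc [2005].

The conclusion of Lemma 2 also has precedents. The convergence of $H_L$ is in Douc et al. [2004]. For finite alphabets and analytic parametrisations, Han [2011] obtains an $O(1)$ error for the expected derivatives of the log-likelihood, from the forgetting of those derivatives. The limit of $L(H_L-H)$ is the excess Fisher information of Radaelli et al. [2022].

As for the method, (5) is the usual local expansion of the Kullback-Leibler divergence [Kullback, 1959]. Balancing the two errors in (6) is the device behind the interpolation inequalities of Landau and Kolmogorov. The joint use of forward and backward martingales is familiar from Lyons and Zheng [1988].

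What we believe to be new is the way these devices are applied to (1), together with the rate (3). Lemma 2 obtains the convergence of the information from values of the likelihood, so no stationary limit of the score or of the Hessian has to be constructed. In Lemma 3, increments read in opposite directions depend on disjoint sets of observations, so they need no truncation. Their size needs no separate estimate either, since their variances are the numbers $J_n$.

## 4. APPLICATION TO THE BINARY MODEL

Consider Example 1 with $|\theta^*|<\frac12$. The formulae for $f_\theta$ and $g_\theta$ show that (A2) holds. The products $W_k=Y_kY_{k+1}$ involve disjoint triples of multipliers. They are therefore independent signs of mean $\theta/4$, and they are independent of the uniform sign $Y_1$. Consequently

$$p_\theta(Y_{1:n})=2^{-n}\prod_{k=1}^{n-1}\Big(1+\frac{\theta W_k}{4}\Big),\qquad l(\theta)=\mathbb E\Big[\log\frac{4+\theta W_1}{8}\Big].$$

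The function $l$ is smooth and strictly concave, with maximum at $\theta^*$ and $H=1/(16-\theta^{*2})$, so (A1) holds. Each block score is a sum of $L-1$ independent centred terms $W_k/(4+\theta^*W_k)$ of variance $H$, and different blocks use different $W_k$. Hence $G_L=H_L=(1-1/L)H$ and

$$\Sigma_L-\Sigma=\frac{16-\theta^{*2}}{L-1}\qquad(L\ge2).$$

The order $1/L$ in Theorem 1 is thus the best possible under (A1)-(A2).
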